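# The Gardner Capacity of Threshold-Linear Associative Networks without Replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the storage capacity that Schönsberg, Roudi and Treves obtained for threshold-linear networks by the replica method. It holds for every gain, threshold and activity distribution of finite variance, with errorless retrieval and exactly normalized weights. One inequality, applied to the pattern matrix and then to its transpose, gives both sides of the transition. The proof also shows that two moments in the published formula must be taken over active units only, which matters at finite gain.

## I. Introduction

A recurrent network can hold a memory as a fixed point of its activity. How many memories can it hold, if its synapses are set in the best possible way? Gardner answered this for binary units [1]. Neurons have graded responses, however, and Schönsberg, Roudi and Treves extended her calculation to threshold-linear (TL) units, in order to measure Hebbian learning against the optimum [2]. Their derivation uses the replica trick, assumes replica symmetry, and locates the capacity where the overlap between replicas tends to one.

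Gardner's own formula has since been proved [3,4]. For Gaussian inputs it has a brief proof, due to Stojnic [5], from Gordon's comparison theorem [6], and there is also a concise nonrigorous cavity derivation [7]. Firing rates are not Gaussian: they are nonnegative, skewed and often zero. The usual remedy is to solve the Gaussian problem [8] and transfer the answer with a universality theorem [9,10]. Such arguments are long, and they typically require symmetric entries, light tails, or control of the largest weight. Passing from approximate to exact solutions can be a further substantial step [11]. We know of no earlier proof for TL units.

Can these stages be avoided? Here we show that one inequality replaces them all. Applied to the pattern matrix, it rules out solutions above capacity. Applied to the transpose, it rules out the separating hyperplane that would have to exist if there were no exact solution below capacity. We prove the inequality in full in the Supplemental Material, by differentiating one interpolating function.

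## II. Model Description

A unit with $C$ inputs $v_j$ responds with

$$
g[h-\vartheta]^+,\qquad h=\frac1{\sqrt C}\sum_jJ_jv_j,\qquad \sum_jJ_j^2=C, \tag{1}
$$

where the gain $g>0$ and the threshold $\vartheta$ are fixed. It *stores* $p$ patterns, with inputs $\xi^\mu$ and outputs $\eta^\mu\ge0$, if some $J$ on this sphere gives, for every $\mu$,

$$
h^\mu=\vartheta+\eta^\mu/g\quad\text{if }\eta^\mu>0,\qquad h^\mu\le\vartheta\quad\text{if }\eta^\mu=0. \tag{2}
$$

We call these patterns *active* and *silent*, respectively. We allow $g=\infty$ in Eq. (2).

The $\xi^\mu_j$ are i.i.d., with mean $d_1\ne0$ and variance $0<d_3<\infty$. The $\eta^\mu$ are i.i.d. and independent of the inputs, with

$$
f=\Pr(\eta>0)>0,\qquad d_1^+=\mathbb E[\eta\mid\eta>0],\qquad d_2^+=\mathbb E[\eta^2\mid\eta>0]<\infty .
$$

In the associative network of [2], each of $N$ units receives input from a fixed set of $C$ others, and all activities are drawn independently from one distribution. Each unit then poses the problem above, with $\xi$ and $\eta$ equally distributed.

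Throughout, $|\cdot|$ is the Euclidean norm of a vector and $\mathbf 1$ is the vector of ones. The variable $Z$ is standard normal, with law $Dt$, and $\mathbf Z,\gamma$ are standard normal vectors. These are independent of each other and of everything else.

## III. Convex Analysis

**Theorem.** *The equations*

$$
\begin{aligned}
0&=-f\Big(x+\frac{d_1^+}{g\sqrt{d_3}}\Big)+(1-f)\int_x^\infty Dt\,(t-x),\\
\frac1{\alpha_c}&=f\Big[x^2+\frac{d_2^+}{g^2d_3}+\frac{2xd_1^+}{g\sqrt{d_3}}+1\Big]+(1-f)\int_x^\infty Dt\,(t-x)^2
\end{aligned}\tag{3}
$$

*have a unique solution $(x_*,\alpha_c)$. Let $C\to\infty$ with $p/C\to\alpha\in(0,\infty)$. The probability that the unit stores the patterns tends to $1$ if $\alpha<\alpha_c$, and to $0$ if $\alpha>\alpha_c$.*

Removing a pattern preserves a solution, so $p_{\max}/C\to\alpha_c$ in probability. As in [2], this is the capacity of each unit of the network. Simultaneous storage by all $N$ units is treated in Suppl. Mat., Sect. B.

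### The capacity as a distance

Set

$$
w=\frac J{\sqrt C},\qquad A_{\mu j}=\frac{\xi^\mu_j-d_1}{\sqrt{d_3}},\qquad y_\mu=\frac{\eta^\mu}{g\sqrt{d_3}} .
$$

Let $I_\mu$ be the point $\{y_\mu\}$ for an active pattern and the half-line $(-\infty,0]$ for a silent one, and let $I=I_1\times\dots\times I_p$. Since $h^\mu=d_1\,\mathbf 1\cdot w+\sqrt{d_3}\,(Aw)_\mu$, storage means that

$$
|w|=1,\qquad Aw-x\mathbf 1\in I,\qquad x=\frac{\vartheta-d_1\,\mathbf 1\cdot w}{\sqrt{d_3}}. \tag{4}
$$

Let $\bar y\ge0$ and $\nu$ be the mean and variance of $y$ in an active pattern. Let $Q(x)=\int_x^\infty Dt\,(t-x)^2$, a decreasing convex function. Then

$$
\Phi(x)\equiv\mathbb E\operatorname{dist}(Z-x,I_1)^2=f\big[1+\nu+(x+\bar y)^2\big]+(1-f)Q(x) \tag{5}
$$

is strictly convex and diverges at $\pm\infty$. Equations (3) read $\Phi'(x)=0$ and $1/\alpha_c=\Phi(x)$. Their solution is therefore unique, and $1/\alpha_c=\min\Phi$.

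### One inequality

Let $B$ be a $k\times l$ matrix of independent copies of a fixed variable with mean $0$ and variance $1$, where $k/C$ and $l/C$ have finite positive limits. Let $L_1,\dots,L_k$ be independent copies of a fixed random nonempty closed interval, independent of $B$, with $\mathbb E\operatorname{dist}(0,L_1)^2<\infty$. Write $L$ for their product. With $a$ a row of $B$, define $M\ge0$ by

$$
M(b,r,x)^2=\mathbb E\operatorname{dist}(a\cdot b+rZ-x,\;L_1)^2 .
$$

Split each $v$ in the unit ball of $\mathbb R^l$ as $v=v^\sharp+v^\flat$, where $v^\sharp$ keeps the coordinates of modulus greater than $l^{-1/4}$. For a nonrandom function $\lambda$ from the ball to $\mathbb R\cup\{+\infty\}$, put

$$
W=\mathbb E\sup_{|v|\le1}\big[\gamma\cdot v^\flat-\lambda(v)\big].
$$

**Lemma.** *Fix $R,\varepsilon>0$. There are $c>0$ and $C_0$, independent of $\lambda$, with the following property. If $C\ge C_0$ and $W$ is finite, then with probability at least $1-e^{-cC}$,*

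$$
\operatorname{dist}(Bv-x\mathbf 1,L)\ \ge\ \sqrt k\,M(v^\sharp,|v^\flat|,x)-\lambda(v)-W-\varepsilon\sqrt C \tag{6}
$$

*for all $|v|\le1$ and $|x|\le R$.*

The first term on the right is the typical distance for a fixed $v$. The lemma says that choosing $v$ after seeing $B$ gains no more than it would against a single Gaussian vector. It is proved in Suppl. Mat., Sect. A.

### Above capacity

Let $\alpha>\alpha_c$. We first bound $x$. If there are $p_+$ active patterns, averaging their equations in (4) gives

$$
|x|\le|\bar a|+\frac1{p_+}\sum_\mu y_\mu ,
$$

where $\bar a$ is the mean of the active rows of $A$. Given the outputs, $\mathbb E|\bar a|^2=C/p_+$. By the law of large numbers and Markov's inequality, the right side is bounded in probability. It thus suffices to exclude solutions with $|x|\le R$, for each fixed $R$.

Take $B=A$, $L=I$ and $\lambda(v)=\sqrt C\,|v^\flat|$. Then $0\le W\le\mathbb E[|\gamma|-\sqrt C]^+\le\sqrt2$.

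Let $|w|=1$, $r=|w^\flat|$ and $M=M(w^\sharp,r,x)$. For active patterns, only the variance of $a\cdot w^\sharp+rZ$ enters $M$, and it equals $1$. For silent patterns, Jensen's inequality lets us drop the centered term $a\cdot w^\sharp$. If $r>0$, put $x'=(x+\bar y)/r-\bar y\ge x/r$. Then

$$
M^2\ \ge\ f\big[1+\nu+(x+\bar y)^2\big]+(1-f)r^2Q(x/r)\ \ge\ f(1-r^2)+r^2\Phi(x').
$$

Hence $M^2\ge f(1-r^2)+r^2/\alpha_c$, and this also holds for $r=0$. By the lemma, with probability tending to $1$, every such $w$ and every $|x|\le R$ satisfy

$$
\frac{\operatorname{dist}(Aw-x\mathbf 1,I)}{\sqrt C}\ \ge\ \min_{0\le r\le1}\Big\{\sqrt{\alpha f(1-r^2)+r^2\alpha/\alpha_c}-r\Big\}-2\varepsilon .
$$

The minimum is positive because $\alpha>\alpha_c$. Taking $\varepsilon$ small shows that Eq. (4) has no solution.

### Below capacity

Fix real numbers $x$ and $m$ with $\alpha\Phi(x)<1$. We claim that, with probability tending to $1$, some $w$ satisfies

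$$
|w|\le1,\qquad \mathbf 1\cdot w=m,\qquad Aw-x\mathbf 1\in I. \tag{7}
$$

By the law of large numbers there is $\kappa\in(0,1)$ such that, with probability tending to $1$, the outputs satisfy

$$
\mathbb E_{\mathbf Z}\operatorname{dist}(\mathbf Z-x\mathbf 1,I)^2\le(1-\kappa)^2C. \tag{8}
$$

Condition on such outputs, and let $\sigma(u)=\inf\{u\cdot z:z\in I+x\mathbf 1\}$.

If Eq. (7) has no solution, the compact convex set $\{(Aw,\mathbf 1\cdot w):|w|\le1\}$ misses the closed convex set $(I+x\mathbf 1)\times\{m\}$. A hyperplane then separates them strictly, so some $(u,u_0)$ with $|u|^2+u_0^2=1$ has

$$
|A^{\mathsf T}u+u_0\mathbf 1|<\sigma(u)+u_0m. \tag{9}
$$

Apply the lemma to $B=A^{\mathsf T}$, with all $L_j=\{0\}$, $R=1$ and $\lambda=-\sigma$. Here $M(u^\sharp,|u^\flat|,-u_0)^2=|u|^2+u_0^2=1$.

To bound $W$, note that $\gamma\cdot u+\sigma(u)\le|\gamma+z|$ for every $z\in I+x\mathbf 1$. Also $\sum_\mu|u^\sharp_\mu|\le p^{1/4}$. Using Eq. (8),

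$$
0\le W\le\mathbb E\operatorname{dist}(-\gamma-x\mathbf 1,I)+p^{1/4}\,\mathbb E\max_\mu|\gamma_\mu|\le(1-\kappa)\sqrt C+o(\sqrt C).
$$

Take $\varepsilon=\kappa/3$. With probability at least $1-e^{-cC}$, Eq. (6) gives

$$
|A^{\mathsf T}u+u_0\mathbf 1|\ge\sigma(u)+\tfrac12\kappa\sqrt C
$$

for all unit vectors $(u,u_0)$. This contradicts Eq. (9) for large $C$, and the claim follows.

Now let $\alpha<\alpha_c$. The claim with $x=x_*$ and $m=(\vartheta-\sqrt{d_3}\,x_*)/d_1$ gives a vector $w$ that satisfies Eq. (4), except that only $|w|\le1$ is known.

To reach the sphere, apply the claim to the same patterns with $g=\infty$. The corresponding function $\Phi_\infty(x)=f(1+x^2)+(1-f)Q(x)$ satisfies $\Phi_\infty(x_*+\bar y)\le\Phi(x_*)$. By continuity, $\alpha\Phi_\infty(x_0)<1$ for some $x_0\neq0$.

Taking $x=x_0$ and $m=-\sqrt{d_3}\,x_0/d_1\ne0$, we obtain $w'\ne0$ with $\xi^\mu\cdot w'=0$ for active patterns and $\xi^\mu\cdot w'\le0$ for silent ones. Every point of the ray $w+tw'$, $t\ge0$, therefore satisfies Eq. (2), and the ray meets the unit sphere. This proves the theorem. ∎

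## IV. Comparison with the Replica Result

Equations (3) are Eqs. (3) of [2], with one point of interpretation corrected. The main text of [2] defines the moments that multiply $f$ as averages over all units. In Sect. A of its Supplemental Material, however, they arise by factoring $f$ out of an average restricted to $\eta>0$. They must therefore be the conditional moments $d_1^+$ and $d_2^+$.

With unconditional moments the formula is false in general. For binary patterns with $f=1/2$ and $g=1$, it gives $0.61$, whereas $\alpha_c\simeq0.51$.

The two readings agree at $f=1$, where the network has $\alpha_c=g^2/(g^2+1)$. They also agree at $g=\infty$, where $\alpha_c$ depends only on $f$. The latter is the bound that [2] compares with Hebbian learning, so that comparison is unaffected.

They differ qualitatively for sparse codes at finite gain. Since $Q(x)\ge x^2$ for $x\le0$, Eq. (5) gives $\Phi(x)\ge f+\mathbb E(x+y)^2$ there. For $x\ge0$ it gives $\Phi(x)\ge f+\mathbb Ey^2$. In the network $\operatorname{Var}y=g^{-2}$, so

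$$
\alpha_c\le\frac{g^2}{1+fg^2}.
$$

The capacity can thus diverge as $f\to0$ only if the gain diverges too.

## V. Discussion

The capacity is the load at which $p$ Gaussian fields miss their targets by a total squared distance of $C$, the number of weights. The first of Eqs. (3) chooses the mean input that makes this distance smallest. No volume, overlap or response function has to be computed.

The ingredients of the lemma have precedents. For Gaussian entries it is a form of Gordon's inequality [6], and using that inequality on both a problem and its dual goes back to [5,8]. The closest non-Gaussian work is that of Oymak and Tropp [9], who also separate large from small coordinates, discretize, smooth the minimum and use duality. The interpolation follows the method of [12], approximate integration by parts is used as in [13], and random rounding as in [14].

The saving comes from how these are combined. We interpolate directly from the actual matrix to two Gaussian vectors, so neither a Gaussian matrix nor a min-max theorem is needed. Because Eq. (6) holds on the whole ball, we never have to show that optimal weights are spread out, or to repair an approximate solution.

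## Supplemental Material

### A. Derivation of the inequality

We take $\varepsilon<1$ and prove Eq. (6) with error $O(\varepsilon\sqrt C)$, which suffices. The constant in $O(\varepsilon\sqrt C)$ depends only on the limits of $k/C$ and $l/C$. Other constants may also depend on $\varepsilon$, $R$ and the distributions, but never on $\lambda$.

We use the bounded differences inequality [15]: if $Y$ is a function of $k$ independent variables, and changing any one of them changes $Y$ by at most $D$, then $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2kD^2/8}$ for all real $t$.

**1. Smoothing the distance.** The variables $(a\cdot b)^2$ with $|b|\le2$ are uniformly integrable, over all dimensions. Indeed, split each $a_j$ into a bounded centered part and a centered part of arbitrarily small variance. The first contributes a bounded fourth moment to $a\cdot b$, and the second a small second moment.

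We can therefore fix $T$ such that truncating $\operatorname{dist}(a\cdot b+rZ-x,L_1)$ at $T$ lowers its $L^2$ norm by at most $\varepsilon$, whenever $|b|,r\le2$ and $|x|\le R+1$.

Let $\chi$ be the convolution of $u\mapsto\min\{\max\{u,\varepsilon\},T+\varepsilon\}$ with an even smooth probability density supported in $[-\varepsilon/2,\varepsilon/2]$. It is smooth and $1$-Lipschitz, equals $\varepsilon$ near $0$, is eventually constant, and is at least $\max\{\varepsilon,\min\{u,T\}\}$. Define

$$
\Psi(z)=\Big(\sum_{\mu=1}^k\chi\big(\operatorname{dist}(z_\mu,L_\mu)\big)^2\Big)^{1/2}.
$$

This function is smooth and satisfies

$$
|\nabla\Psi|\le1,\qquad \varepsilon\sqrt k\le\Psi(z)\le\operatorname{dist}(z,L)+\varepsilon\sqrt k. \tag{S1}
$$

Each summand is bounded, with bounded derivatives. By the lower bound in Eq. (S1),

$$
\partial_\mu\Psi,\ \partial_\mu^2\Psi,\ \partial_\mu^3\Psi=O(C^{-1/2}), \tag{S2}
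$$

and any change of one pair $(z_\mu,L_\mu)$ changes $\Psi$ by $O(C^{-1/2})$.

Let $Y$ be any finite infimum of terms $\Psi(Bv-x\mathbf 1)+\text{const}$. Bounded differences, applied to the rows of $B$ together with their intervals, gives

$$
\mathbb Ee^{t(Y-\mathbb EY)}\le e^{O(t^2)}. \tag{S3}
$$

The same holds for $\Psi(Bb+r\mathbf Z-x\mathbf 1)$, which therefore has variance $O(1)$. By the choice of $T$, its second moment has square root at least $\sqrt k\,(M-\varepsilon)$. Hence

$$
\mathbb E\Psi(Bb+r\mathbf Z-x\mathbf 1)\ge\sqrt k\,M(b,r,x)-O(\varepsilon\sqrt C). \tag{S4}
$$

**2. Interpolation.** Fix $b,r,x$ as above. Let $S$ be a nonempty set of $e^{O(C)}$ vectors $s$ that vanish on the support of $b$ and satisfy $|s|=r$ and $\max_j|s_j|\le\delta\equiv2l^{-1/4}$. For any $\theta:S\to\mathbb R$, we show that

$$
\begin{aligned}
\mathbb E\min_{s\in S}\big[\Psi(B(b+s)-x\mathbf 1)+\theta(s)\big]\ \ge\ &\mathbb E\Psi(Bb+r\mathbf Z-x\mathbf 1)\\
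&-\mathbb E\max_{s\in S}[\gamma\cdot s-\theta(s)]-2\varepsilon\sqrt C .
\end{aligned}\tag{S5}
$$

Take $\beta=\beta_0\sqrt C$, with the constant $\beta_0$ so large that $\beta^{-1}\ln\#S\le\varepsilon\sqrt C$. For $0\le\tau\le1$, put

$$
\begin{aligned}
z(s)&=Bb-x\mathbf 1+\sqrt\tau\,Bs+\sqrt{1-\tau}\,r\mathbf Z,\\
H(s)&=\Psi(z(s))-\sqrt{1-\tau}\,\gamma\cdot s+\theta(s),\\
F(\tau)&=-\beta^{-1}\,\mathbb E\ln\sum_{s\in S}e^{-\beta H(s)} .
\end{aligned}
$$

Then $\mathbb E\min H-\varepsilon\sqrt C\le F\le\mathbb E\min H$. So Eq. (S5) follows for large $C$ once $F'\ge-o(\sqrt C)$, uniformly on $(0,1)$.

Let $\langle\cdot\rangle$ average over independent $s,s'$, each drawn with weights proportional to $e^{-\beta H}$. Write $G=\nabla\Psi(z(s))$ and $G'=\nabla\Psi(z(s'))$. Then

$$
2F'=\frac{\mathbb E\langle G\cdot Bs\rangle}{\sqrt\tau}-\frac{r\,\mathbb E\langle G\cdot\mathbf Z\rangle}{\sqrt{1-\tau}}+\frac{\mathbb E\langle\gamma\cdot s\rangle}{\sqrt{1-\tau}} .
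$$

We integrate by parts, using $\mathbb E[a\varphi(a)]=\mathbb E\varphi'(a)$ for each entry of $B$, $\mathbf Z$ and $\gamma$. This is exact for $\mathbf Z$ and $\gamma$. Call the total error for $B$ by the name $\mathcal E$. The three terms become, in order,

$$
\begin{aligned}
&\mathbb E\big\langle r^2\Delta\Psi-\beta r^2|G|^2+\beta(G\cdot G')(s\cdot s')\big\rangle+\mathcal E,\\
-\,&\mathbb E\big\langle r^2\Delta\Psi-\beta r^2|G|^2+\beta r^2\,G\cdot G'\big\rangle,\\
&\beta\,\mathbb E\langle r^2-s\cdot s'\rangle ,
\end{aligned}
$$

where the Laplacian $\Delta\Psi$ is evaluated at $z(s)$. Their sum is

$$
2F'=\beta\,\mathbb E\big\langle(1-G\cdot G')(r^2-s\cdot s')\big\rangle+\mathcal E\ \ge\ \mathcal E, \tag{S6}
$$

because $|G|,|G'|\le1$ and $|s|=|s'|=r$.

It remains to bound $\mathcal E$. Fix $\mu$, and $j$ outside the support of $b$. Condition on everything except the entry $a=B_{\mu j}$, and let $\varphi(a)=\tau^{-1/2}\langle G_\mu s_j\rangle$. Then

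$$
\varphi'=\langle s_j^2\,\partial_\mu^2\Psi\rangle-\beta\langle G_\mu^2s_j^2\rangle+\beta\langle G_\mu s_j\rangle^2 .
$$

By Eq. (S2), $|\varphi'|\le O(C^{-1/2})\langle s_j^2\rangle$. One more derivative brings an extra factor of $s_j$ or $s'_j$, so $|\varphi''|\le O(C^{-1/2})\,\delta\langle s_j^2\rangle$.

Changing $a$ changes every $\beta H(s)$ by $O(1)$, and hence changes $\langle s_j^2\rangle$ by at most a constant factor. Consequently

$$
|\varphi'(u)-\varphi'(0)|\le O(C^{-1/2})\min\{1,\delta|u|\}\;\mathbb E_a\langle s_j^2\rangle\qquad\text{for all }u.
$$

Since $a$ has mean $0$ and variance $1$,

$$
\mathbb E_a[a\varphi(a)-\varphi'(a)]=\mathbb E_a\Big[a\int_0^a\big(\varphi'(u)-\varphi'(0)\big)\,du-\big(\varphi'(a)-\varphi'(0)\big)\Big].
$$

Summing over $\mu$ and $j$, with $\sum_j s_j^2\le4$, gives

$$
|\mathcal E|\le O(\sqrt C)\;\mathbb E\big[(1+a^2)\min\{1,\delta|a|\}\big]=o(\sqrt C)
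$$

by dominated convergence. This proves Eq. (S5).

**3. Rounding.** Given $v$ in the unit ball, round each coordinate to one of the nearest multiples of $\varepsilon/\sqrt l$, independently and without bias. The result $\hat v$ satisfies $|\hat v-v|\le\varepsilon$. The mean of $|B(\hat v-v)|^2$ over the rounding is at most $\varepsilon^2\|B\|_F^2/l$, where $\|B\|_F^2=\sum B_{\mu j}^2$. So for every $B$ and $v$, some rounding has

$$
|B(\hat v-v)|\le\varepsilon\|B\|_F/\sqrt l. \tag{S7}
$$

Write $\hat v=b+s$, where $b$ rounds $v^\sharp$ and $s$ rounds $v^\flat$. Their supports are disjoint, $|b|,|s|\le2$, and $\max_j|s_j|\le\delta$. Also round $x$ to the nearest multiple $\hat x$ of $\varepsilon$. By the triangle inequality in $L^2$, these replacements change $M$ by at most $3\varepsilon$.

Consider all triples $(b,s,\hat x)$ that can arise from some $v$ with $\lambda(v)<\infty$ and some $|x|\le R$. Let $\theta_b(s)$ be the infimum of $\lambda(v)$ over the $v$ that can round to $(b,s)$. It is finite, because $\lambda\ge-W$. Moreover,

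$$
\gamma\cdot s-\theta_b(s)\le\sup_v\big[\gamma\cdot v^\flat-\lambda(v)\big]+\varepsilon|\gamma|. \tag{S8}
$$

Group the triples by the value of $(b,|s|,\hat x)$. There are only $e^{o(C)}$ groups, for three reasons:

- $b$ has at most $\sqrt l$ nonzero coordinates, each with $O(\sqrt l)$ possible values;
- $l|s|^2/\varepsilon^2$ is an integer of size $O(C)$;
- $\hat x$ takes $O(1)$ values.

Each group has $e^{O(C)}$ members, since the lattice cubes centered at its vectors $s$ have disjoint interiors and lie in the ball of radius $3$.

For each group, define

$$
Y=\min_s\big[\Psi(B(b+s)-\hat x\mathbf 1)+\theta_b(s)\big]-\sqrt k\,M(b,|s|,\hat x).
$$

Equations (S4), (S5) and (S8) give $\mathbb EY\ge-W-O(\varepsilon\sqrt C)$. By Eq. (S3), the expected largest deviation of $e^{o(C)}$ such variables from their means is $o(\sqrt C)$. The same lower bound therefore holds for $\mathbb E\min Y$, where the minimum runs over the groups.

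Finally, let

$$
X=\inf_{|v|\le1,\ |x|\le R}\big[\Psi(Bv-x\mathbf 1)+\lambda(v)-\sqrt k\,M(v^\sharp,|v^\flat|,x)\big].
$$

By Eqs. (S1) and (S7),

$$
X\ge\min Y-\varepsilon\|B\|_F/\sqrt l-4\varepsilon\sqrt k .
$$

Since $\mathbb E\|B\|_F\le\sqrt{kl}$, we get $\mathbb EX\ge-W-O(\varepsilon\sqrt C)$. By Eq. (S3), $X\ge\mathbb EX-\varepsilon\sqrt C$ with probability at least $1-e^{-cC}$. The upper bound on $\Psi$ in Eq. (S1) now gives Eq. (6). ∎

### B. From one unit to the network

Different units have different weights, so the network stores the patterns exactly when every unit does. Above $\alpha_c$, it fails with probability tending to $1$. Below $\alpha_c$, the fraction of failing units tends to $0$ in probability, whatever $N$ is.

In fact, below $\alpha_c$ all units succeed together, with probability tending to $1$, in either of two cases:

- $N=O(C)$ and $\mathbb E\eta^4<\infty$;
- $N$ is at most polynomial in $C$, and all moments of $\eta$ are finite.

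The second case includes the discrete, exponential and log-normal distributions considered in [2].

To see this, recall that a unit fails with probability at most $2e^{-cC}$, plus the probability that one of the two instances of Eq. (8) fails. The left side of Eq. (8) is a sum of $p$ i.i.d. terms, each $O(1+\eta^2)$. Choose $\kappa$ so that a failure requires this sum to exceed its mean by a fixed multiple of $p$. Call the centered sum $\Sigma$.

In the first case, $\Sigma^2/p$ is uniformly integrable by Step 1 of Sect. A, so the deviation has probability $o(1/p)$. In the second, $\mathbb E\Sigma^{2q}=O(p^q)$ for every positive integer $q$, so it has probability $O(p^{-q})$. A union bound over the $N$ units completes the proof.
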